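\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\WW}{\mathcal W}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Entanglement Spectra of Random Tensor Networks\\ with Many Competing Cuts}
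\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random tensor networks with nontrivial link states model the area fluctuations of holographic states. For links with unbounded spectral variation, Cheng, Lancien, Penington, Walter and Witteveen found the limiting entanglement spectrum when two non-intersecting minimal cuts compete. We treat any number of cuts and arbitrary finite-dimensional background states. With $N$ Gaussian tensors, the expected distribution of $\log(1/\lambda)$, each eigenvalue $\lambda$ being weighted by itself, lies within Wasserstein distance $N+16$ of a distribution defined by a convex program in the background state. If $N$ is fixed and the norm of the state concentrates, this determines every limit law on a diverging scale. For link states the limit is that of a minimum cut with independent random edge weights. When near-ties between these cuts are improbable, we also find the eigenvalues themselves, in trace distance. For $n$ copies of any fixed background state, the limit for the normalized state on the scale $\sqrt n$ is a minimum of correlated Gaussians, one for each minimal cut.
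\end{abstract}

\section{Introduction}

In holographic quantum gravity, the entropy of a boundary region is computed by a minimal surface in the bulk. Random tensor networks \cite{HNQ} reproduce this rule, with minimal cuts in place of surfaces. When several surfaces compete and their areas or bulk entropies fluctuate, no single surface gives the answer \cite{MWW,AP}. This paper determines what replaces the minimal cut in a random tensor network.

The model consists of a finite set $V=V_b\sqcup V_\partial$ of bulk and boundary vertices and a \emph{background state} $\phi$ shared among them. Each of the $N=|V_b|$ bulk vertices is projected onto an independent Gaussian vector, which leaves a boundary state $\rho$. A \emph{cut} for $A\subseteq V_\partial$ is a set $\Gamma\subseteq V$ with $\Gamma\cap V_\partial=A$. We call $\phi$ a \emph{link state} if it is a product of states $\sum_i\sqrt{\lambda_{e,i}}\ket{ii}$ along the edges $e$ of a graph. We describe the entanglement spectrum by the measure
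\[
 \nu_{\rho_A}=\sum_{\lambda\in\spec(\rho_A),\ \lambda>0}\lambda\,\delta_{\log(1/\lambda)} .
\]

Cheng, Lancien, Penington, Walter and Witteveen \cite{CLPWW} studied link states in two regimes. For bounded spectral variation and at most two minimal cuts, they obtained the limiting spectrum by free probability (see also \cite{Wang}). For unbounded variation, which is the regime closer to gravity, their main result is \cite[Theorem~4.12]{CLPWW}. It assumes that two non-intersecting cuts beat the other cuts by a margin in smooth conditional min-entropy, and that their spectra have continuous limit laws on a scale $\sqrt n$. It concludes that the rescaled $\nu_{\rho_A}$ converges to the law of the minimum of two independent samples from these laws. The proof uses a joint smoothing procedure that is special to link states.

Arbitrary configurations of minimal cuts have since been treated for maximally entangled links \cite{FLN,HN}. For general states, the leading-order min-cut rate is known from assisted entanglement concentration \cite{SVW,HOW}, and Colomer and Winter \cite{CW} proved one-shot lower bounds for simultaneous random measurements. Such bounds concern the lower edge of $\nu_{\rho_A}$. Collins \cite{Collins} showed that simultaneous smoothing fails for general states.

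Our first result describes the whole spectrum, for every background state. Define the \emph{smooth min-cut}
\[
 m^\eps(A)_\phi=\max_{\norm{v-\phi}\le\eps}\ \min_{\Gamma}\ \bigl(-\log\norm{v_\Gamma}_\infty\bigr),
\]
where $v$ ranges over vectors, $\Gamma$ over cuts for $A$, and $v_\Gamma$ is the reduced state of $v$.

\begin{thm*}[Informal]
For every background state, the $u$-quantile of $\EE\nu_{\rho_A}$ is at most $m^{\sqrt u}(A)_\phi$, and the difference, averaged over $u\in(0,1)$, is at most $N+16$. If $N$ is fixed and $\Var(\tr\rho)\to0$, then $\nu_{\rho_A}$ has a limit law on a diverging scale if and only if $m^{\sqrt U}(A)_\phi$ does, with $U$ uniform on $(0,1)$, and the limits agree.
\end{thm*}

The precise statements are Theorems~\ref{thm:main} and~\ref{thm:limit}. The error does not depend on any dimension, and its linear growth in $N$ is necessary. Our other two results make the answer explicit. For a link state, draw a label $i_e$ on each edge independently, with probability $\lambda_{e,i_e}$, and give the edge the weight $\log(1/\lambda_{e,i_e})$.

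\begin{thm*}[Informal]
For link states, $m^{\sqrt U}(A)_\phi$ may be replaced in the limit theorem by the weight of the minimum cut of this randomly weighted graph. If the graph is fixed and the gap between the two smallest cut weights diverges in probability, then the eigenvalues of $\rho_A$ are, up to a vanishing $\ell_1$ error, the probabilities of the pairs (minimum cut, labels on it).
\end{thm*}

These are Theorems~\ref{thm:links} and~\ref{thm:trace}. The cuts may be arbitrarily many, and they may cross or share edges. Appendix~\ref{app:two} recovers \cite[Theorem~4.12]{CLPWW} from them, under weaker hypotheses and with convergence in trace distance as an additional conclusion.

\begin{thm*}[Informal]
Let the background state be $\phi^{\ot n}$ for any fixed $\phi$, and let $h$ be the least entropy of a cut of $\phi$. For the normalized boundary state, the spectral measure, centered at $nh$ and rescaled by $\sqrt n$, converges to the law of $\min_\Gamma G_\Gamma$. Here $\Gamma$ runs over the cuts of entropy $h$, and $G$ is a centered Gaussian vector whose covariance is that of the operators $-\log\phi_\Gamma$.
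\end{thm*}

This is Theorem~\ref{thm:clt}. It does not assume that these operators commute. None of our results resolves the fine structure produced by cuts that are tied with non-vanishing probability. In particular, we do not sharpen the bounded-variation theorem of \cite{CLPWW}.

Several ideas come from earlier work. The picture of a spectrum governed by a fluctuating minimal surface is from \cite{MWW,AP}; see also \cite{PR}. Comparing a Gaussian matrix chaos with the flattenings of its coefficient tensor is the subject of the iterated noncommutative Khintchine inequality \cite{HP,BLNV}. Truncation and fourth moments are used in that theory in \cite{HM}, and interpolation functionals in \cite{Pisier,Cadilhac}. Those comparisons hold up to constant factors, and a constant factor in a probability would destroy a limit law. Our bounds instead put all the loss into a shift of $\log(1/\lambda)$. Appendix~\ref{app:smooth} uses the mean-zero expansion of \cite{CW,CGB}. Other borrowed steps are credited where they occur.

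Section~\ref{sec:rtn} reviews the model and proves two variational bounds. Sections~\ref{sec:general}, \ref{sec:links} and~\ref{sec:copies} prove the three results in turn.

\subsection{Notation and conventions}

Logarithms are binary, $x_+=\max(x,0)$, and Hilbert spaces are finite-dimensional. For a positive semidefinite $\omega$, not necessarily normalized, $H(\omega)=-\tr\omega\log\omega$, and $\spec(\omega)$ lists the eigenvalues in non-increasing order, padded with zeros. For a vector $v$ and a set $S$ of parties, $v_S$ is the reduced operator of $\ket v\bra v$, and
\[
 \norm v_{\infty,S}=\norm{v_S}_\infty^{1/2},\qquad \norm v_{4,S}=(\tr v_S^2)^{1/4}.
\]
These are Schatten norms of $v$, viewed as a matrix between $S$ and its complement. We use Mirsky's inequality, which says that the $\ell_2$ distance between the ordered singular values of two such matrices $v,v'$ is at most $\norm{v-v'}$. We also use
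\begin{equation}\label{eq:l1}
 \norm{\spec(v_S)-\spec(v'_S)}_1\le\norm{v_S-v'_S}_1\le\norm{v-v'}\,(\norm v+\norm{v'}).
\end{equation}

For a real random variable $X$, let $F_X$ be its distribution function and $Q_X$ its quantile function. We write $X\preceq Y$ if $F_X\ge F_Y$, or equivalently $Q_X\le Q_Y$. The Wasserstein distance is $\WW_p(X,Y)=\norm{Q_X-Q_Y}_{L^p(0,1)}$, and we apply it to laws as well as to variables. It is at most $\norm{X-Y}_{L^p}$ in any coupling. Moreover $\WW_1(X,Y)=\int|F_X-F_Y|$, which equals $\EE Y-\EE X$ if $X\preceq Y$. Random finite measures converge \emph{weakly in probability} if their integrals against each bounded continuous function converge in probability.

\section{Random tensor network states}\label{sec:rtn}

Let $\phi\in\HH_V=\bigotimes_{x\in V}\HH_x$ be a unit vector. A mixed background state is covered by purifying it and adding the purifying system to $V_\partial\setminus A$. For $x\in V_b$, let $\psi_x\in\HH_x$ be independent vectors with independent standard complex Gaussian entries. Put
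\[
 \psi=\bigotimes_{x\in V_b}\psi_x,\qquad Tv=(I_{V_\partial}\ot\bra\psi)v,\qquad \rho=\ket{T\phi}\bra{T\phi},\qquad \hat\rho=\rho/\tr\rho .
\]
We write $C(A)$ for the set of the $2^N$ cuts for $A$. If $v$ is a product vector across some $\Gamma\in C(A)$, then $Tv$ is a product vector across $A$.

\subsection{The replica trick and normalization}

The first two moments of $\ket{\psi_x}\bra{\psi_x}$ are $I$ and $I+\mathrm{swap}$. As in \cite{HNQ} and \cite[Section~2.3]{CLPWW}, this gives
\begin{equation}\label{eq:replica}
 \EE\ip{Tu}{Tv}=\ip uv,\qquad \EE\norm{Tv}_{4,A}^4=\sum_{\Gamma\in C(A)}\norm v_{4,\Gamma}^4 .
\end{equation}
In particular $\EE\nu_{\rho_A}$ is a probability measure. Throughout, $X$ denotes a random variable with this law. Taking $A=\emptyset$ in \eqref{eq:replica} shows that
\[
 \theta:=\Var(\tr\rho)=\sum_{\emptyset\ne\Delta\subseteq V_b}\tr\phi_\Delta^2 .
\]

\subsection{Two variational bounds}

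Consider the distribution functions
\[
 g_\infty(s)=(1-2^{-s/2})_+^2,\qquad g_4(s)=\min_{a\ge0}\bigl[(1-a)^2+2^sa^4\bigr],
\]
and let $\xi_\infty,\xi_4$ have these laws, independently of everything else. Then $\xi_\infty\ge0$ and $\EE\xi_\infty=3\log e$. The minimizer in $g_4(s)$ satisfies $2^s=(1-a)/(2a^3)$, and the minimum is $(1-a)(1-a/2)$. So $\xi_4$ has the law of $\log\frac{1-a}{2a^3}$, where $a$ has density $\frac32-a$ on $(0,1)$. Hence $\xi_4$ has exponential tails and $\EE\xi_4=3\log e-1$.

For a boundary vector $M$, let $D_t(M)$ be its squared distance to $\{W:\norm W_{\infty,A}\le2^{-t/2}\}$. If $M_A$ has eigenvalues $\lambda_i$, Mirsky's inequality and truncation of the singular values give
\begin{equation}\label{eq:D}
 D_t(M)=\sum_i\bigl(\sqrt{\lambda_i}-2^{-t/2}\bigr)_+^2=\sum_i\lambda_i\,g_\infty(t+\log\lambda_i).
\end{equation}
The corresponding convex set of background vectors is
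\[
 B_t=\{v\in\HH_V:\ \norm v_{\infty,\Gamma}\le2^{-t/2}\text{ for all }\Gamma\in C(A)\}.
\]

\begin{lem}\label{lem:var}
Let $u,v\in\HH_V$ and $t\in\mathbb R$, and let $\lambda_i$ be the eigenvalues of $(Tu)_A$. Then
\begin{align}
 \EE\sum_i\lambda_i\,g_\infty(t+\log\lambda_i)&\ge\dist(u,B_t)^2,\label{eq:lower}\\
 \EE\sum_i\lambda_i\,g_4(t+\log\lambda_i)&\le\norm{u-v}^2+2^t\sum_{\Gamma\in C(A)}\norm v_{4,\Gamma}^4.\label{eq:upper}
\end{align}
For $u=\phi$, the left-hand sides are $\Pr(X+\xi_\infty\le t)$ and $\Pr(X+\xi_4\le t)$.
\end{lem}

\begin{proof}
Let $W$ be the nearest point to $Tu$ with $\norm W_{\infty,A}\le2^{-t/2}$, and put $u'=\EE[W\ot\psi]\in\HH_V$. Then $\ip z{u'}=\EE\ip{Tz}W$ for every $z\in\HH_V$. If $z$ is a unit product vector across a cut, then $Tz$ is a product vector across $A$, so
\[
 |\ip z{u'}|\le2^{-t/2}\,\EE\norm{Tz}\le2^{-t/2}.
\]
Thus $u'\in B_t$. For any unit vector $z$, \eqref{eq:replica} and the Cauchy--Schwarz inequality give
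\[
 |\ip z{u-u'}|^2=|\EE\ip{Tz}{Tu-W}|^2\le\EE\norm{Tu-W}^2=\EE D_t(Tu).
\]
This proves \eqref{eq:lower}. Next, by Mirsky's inequality,
\[
 \norm{Tu-Tv}^2+2^t\norm{Tv}_{4,A}^4\ge\sum_i\min_{b\ge0}\bigl[(\sqrt{\lambda_i}-b)^2+2^tb^4\bigr]=\sum_i\lambda_i\,g_4(t+\log\lambda_i).
\]
Taking expectations and using \eqref{eq:replica} proves \eqref{eq:upper}.
\end{proof}

\section{General background states}\label{sec:general}

We first compare the expected spectrum with the smooth min-cut. We then pass to single samples of the network.

\subsection{The smooth min-cut}

\begin{dfn}
Let $F(t)=\dist(\phi,B_t)^2$, and let $Y=m^{\sqrt U}(A)_\phi$ with $U$ uniform on $(0,1)$.
\end{dfn}

Since $B_t=2^{-t/2}B_0$, the function $F$ is continuous and non-decreasing. It vanishes for $t\le0$. Put $d=\dim\HH_A$. As $A$ is itself a cut, vectors in $B_t$ have norm at most $\sqrt d\,2^{-t/2}$, and so
\begin{equation}\label{eq:tail}
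 0\le1-F(t)\le2\sqrt d\,2^{-t/2}.
\end{equation}
Finally, $m^\eps(A)_\phi\ge t$ if and only if $F(t)\le\eps^2$. Therefore $F$ is the distribution function of $Y$.

\begin{thm}\label{thm:main}
For every background state and every $A\subseteq V_\partial$,
\[
 X+\xi_\infty\preceq Y\qquad\text{and}\qquad\WW_1(X+\xi_\infty,Y)\le N+11 .
\]
In particular $X\preceq Y$ and $\WW_1(X,Y)\le N+16$. Moreover, $\WW_p(X,Y)\le N+Cp$ for all $p\ge1$, with an absolute constant $C$.
\end{thm}

\begin{proof}
The relation $X+\xi_\infty\preceq Y$ is \eqref{eq:lower}. For the reverse direction we insert the nearest point $v^{(s)}\in B_s$ to $\phi$ into \eqref{eq:upper}. The direct bound $\norm{v^{(s)}}_{4,\Gamma}^4\le2^{-s}$ would give an error at every level $s$, and these errors would add up over the width of the spectrum. We therefore bound this norm by the increments of $F$ near $s$.

For $j\ge0$ put
\[
 b^{(j)}=v^{(s+4j)}-v^{(s+4j+4)},\qquad f_j=F(s+4j+4)-F(s+4j),
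\]
so that $v^{(s)}=\sum_jb^{(j)}$. By convexity, $\norm{\phi-z}^2\ge\norm{\phi-v^{(r)}}^2+\norm{v^{(r)}-z}^2$ for all $z\in B_r$. As the sets $B_r$ are nested, $\norm{b^{(j)}}^2\le f_j$. Also $\norm{b^{(j)}}_{\infty,\Gamma}\le\frac54\,2^{-s/2}4^{-j}$ for every cut $\Gamma$. Hence
\[
 \norm{b^{(j)}}_{4,\Gamma}^4\le\norm{b^{(j)}}_{\infty,\Gamma}^2\norm{b^{(j)}}^2\le\tfrac{25}{16}\,2^{-s}16^{-j}f_j .
\]
By the triangle inequality and H\"older's inequality,
\[
 \norm{v^{(s)}}_{4,\Gamma}^4\le\tfrac{25}{16}\,2^{-s}\Bigl(\sum_{j\ge0}2^{-j}f_j^{1/4}\Bigr)^4\le\tfrac{25}{2}\,2^{-s}\sum_{j\ge0}2^{-j}f_j .
\]
There are $2^N$ cuts, so \eqref{eq:upper} with $t=s-N-4$ gives
\[
 \Pr(X+\xi_4\le s-N-4)\le F(s)+\sum_{j\ge0}2^{-j}f_j=\sum_{j\ge1}2^{-j}F(s+4j).
\]
Let $\zeta$ be independent of $Y$ and equal to $4j$ with probability $2^{-j}$, for $j\ge1$. We have shown that
\[
 Y-\zeta\preceq X+\xi_4+N+4 .
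\]
Since $\EE\zeta=8$ and $\EE\xi_4=\EE\xi_\infty-1$, taking means gives $\EE Y-\EE(X+\xi_\infty)\le N+11$. This proves both bounds on $\WW_1$, because $\xi_\infty\ge0$ and $3\log e<5$. Finally,
\[
 0\le Q_Y-Q_X\le(Q_Y-Q_{Y-\zeta})+N+4+(Q_{X+\xi_4}-Q_X),
\]
so $\WW_p(X,Y)\le N+4+\norm\zeta_{L^p}+\norm{\xi_4}_{L^p}\le N+Cp$.
\end{proof}

\begin{rmk}
An error linear in $N$ cannot be avoided. Join each bulk vertex to $A$ and to $V_\partial\setminus A$ by maximally entangled links of dimension $D$. Then $Y\ge N\log D$. On the other hand, $\rho_A$ is a tensor product of $N$ independent square Wishart matrices, so the Marchenko--Pastur law gives $\EE X=N(\log D-\frac12\log e+o(1))$ as $D\to\infty$.
\end{rmk}

\subsection{Limit laws}

The next lemma shows that the spectrum concentrates as soon as the norm does.

\begin{lem}\label{lem:conc}
For every $t$, $\Var D_t(T\phi)\le2N\sqrt{\theta(1+\theta)}$.
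\end{lem}

\begin{proof}
The function $D_t$ is the squared distance to a closed convex set containing $0$. It is therefore continuously differentiable, with $\norm{\nabla D_t(M)}\le2\norm M$. For $x\in V_b$, contract all tensors except $\psi_x$, and let $\omega^x$ be the reduced operator of the result on $x$. The real-linear map $\psi_x\mapsto T\phi$ has norm $\norm{\omega^x}_\infty^{1/2}$. The Gaussian Poincar\'e inequality, for real coordinates of variance $\frac12$, gives
\[
 \Var D_t(T\phi)\le2\sum_{x\in V_b}\EE\bigl[\tr\rho\,\norm{\omega^x}_\infty\bigr]\le2\sqrt{1+\theta}\sum_{x\in V_b}\bigl(\EE\tr[(\omega^x)^2]\bigr)^{1/2}.
\]
Treating $\{x\}$ as the boundary region in \eqref{eq:replica}, we find $\EE\tr[(\omega^x)^2]=\sum_{\Delta:\,x\in\Delta\subseteq V_b}\tr\phi_\Delta^2\le\theta$.
\end{proof}

\begin{thm}\label{thm:limit}
Consider a sequence of background states with $N$ fixed and $\theta_n\to0$. Let $c_n\in\mathbb R$ and $\sigma_n\to\infty$, and let $\nu^{(n)}$ be the image of $\nu_{\rho_A}$ under $x\mapsto(x-c_n)/\sigma_n$. For any probability measure $\nu$, the measures $\nu^{(n)}$ converge to $\nu$ weakly in probability if and only if $(Y_n-c_n)/\sigma_n$ converges to $\nu$ in law.
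\end{thm}

\begin{proof}
By Theorem~\ref{thm:main}, the variables $X_n$, $X_n+\xi_\infty$ and $Y_n$ have the same limit laws after rescaling. Suppose that $\nu^{(n)}$ converges to $\nu$ weakly in probability. Its total mass is bounded in $L^2$, so $\EE\nu^{(n)}$ also converges to $\nu$. This is the law of the rescaled $X_n$.

For the converse, let $y$ be a continuity point of the distribution function of $\nu$, and put $t=c_n+\sigma_ny$ and $k=\sqrt{\sigma_n}$. By \eqref{eq:D},
\[
 D_t(T\phi)\le\nu^{(n)}((-\infty,y])\le D_{t+k}(T\phi)/g_\infty(k).
\]
The expectations of both outer terms tend to $\nu((-\infty,y])$, and their variances vanish by Lemma~\ref{lem:conc}. Since also $\tr\rho\to1$ in probability, the claim follows.
\end{proof}

\subsection{Computing entropies}

\begin{cor}\label{cor:sample}
If $\theta\le1$, then
\[
 \Bigl|H(\hat\rho_A)-\int_0^1m^{\sqrt u}(A)_\phi\,du\Bigr|\le\WW_1(\nu_{\hat\rho_A},Y)\le N+22+R,
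\]
where $R\ge0$ is a random variable with $\EE R\le3\sqrt N\,\theta^{1/4}\log d$.
\end{cor}

\begin{proof}
The first inequality compares means. Let $\hat D_t=D_t(T\phi/\norm{T\phi})$. This is the distribution function of the sum of $\xi_\infty$ and a variable with law $\nu_{\hat\rho_A}$, so
\[
 \WW_1(\nu_{\hat\rho_A},Y)\le3\log e+\int_0^\infty|\hat D_t-F(t)|\,dt .
\]
The bound \eqref{eq:tail} also holds for $\hat D_t$, so the range $t\ge\log d$ contributes at most $4\log e$. By Theorem~\ref{thm:main}, the remaining range contributes at most $N+11+R$, where
\[
 R=\int_0^{\log d}|\hat D_t-\EE D_t(T\phi)|\,dt .
\]
Note that $11+7\log e<22$. The function $\sqrt{D_t}$ is $1$-Lipschitz and vanishes at $0$, which gives $|\hat D_t-D_t(T\phi)|\le|\tr\rho-1|$. By Lemma~\ref{lem:conc}, the integrand of $R$ has mean at most $\sqrt\theta+(2N\sqrt{2\theta})^{1/2}\le3\sqrt N\theta^{1/4}$.
\end{proof}

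In the setting of \cite[Corollary~4.14]{CLPWW}, $\log d=O(n)$ and $\theta$ is exponentially small in $n$. The entropy is then determined up to $O(1)$ with high probability, compared with $O(\log n)$ there.

\section{Link states}\label{sec:links}

Now let $\phi$ be a link state on a graph $(V,E)$. We write $\phi=\sum_I\sqrt{\lambda_I}\ket I$, where $I=(i_e)_{e\in E}$, $\lambda_I=\prod_e\lambda_{e,i_e}$ and $\ket I=\bigotimes_e\ket{i_ei_e}$. We regard $I$ as random with law $\lambda$. For $\Gamma\subseteq V$, let $\gamma$ be the set of edges leaving $\Gamma$, let $I_\gamma$ be the labels on these edges, and put $\lambda_J=\Pr(I_\gamma=J)$. Define
\[
 w(\Gamma)=\sum_{e\in\gamma}\log\frac1{\lambda_{e,i_e}},\qquad Z=\min_{\Gamma\in C(A)}w(\Gamma).
\]
The weights are nonnegative, so $w$ is submodular:
\begin{equation}\label{eq:submod}
 w(\Delta)+w(\Gamma)\ge w(\Delta\cap\Gamma)+w(\Delta\cup\Gamma).
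\end{equation}
In particular, among the minimizing cuts there is a smallest one, $\Gamma_*$. A \emph{cell} is a pair $c=(\Gamma,J)$ of a cut and a labeling of $\gamma$. For $K>0$, consider the events
\begin{align*}
 \Omega_c&=\{I_\gamma=J,\ \Gamma_*=\Gamma\},\\
 \Omega_c^K&=\{I_\gamma=J,\ w(\Delta)>w(\Gamma)+K\text{ for all cuts }\Delta\ne\Gamma\}\subseteq\Omega_c,
\end{align*}
and put $p_c=\Pr(\Omega_c)$.

\begin{lem}\label{lem:cells}
Let $\Gamma$ be a cut.
\begin{enumerate}
\item If $v=\sum_Ia(I)\sqrt{\lambda_I}\ket I$ for a real function $a$, then
\[
 \norm v_{\infty,\Gamma}^2\le\max_I\,2^{-w(\Gamma)}a(I)^2,\qquad \norm v_{4,\Gamma}^4\le\EE\bigl[2^{-w(\Gamma)}a(I)^4\bigr].
\]
\item If $c=(\Gamma,J)$ and $\Omega$ is $\Omega_c$ or $\Omega_c^K$, then $\sum_{I\in\Omega}\sqrt{\lambda_I}\ket I$ is a product vector across $\Gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
Both sides of the cut hold a copy of $I_\gamma$. So $v_\Gamma$ is block diagonal in $J$, and block $J$ has trace $\lambda_J\,\EE[a^2\mid I_\gamma=J]$. The norm of a block is at most its trace, and the trace of its square is at most the square of its trace. With Jensen's inequality, this proves the first claim.

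By \eqref{eq:submod}, $\Gamma_*=\Gamma$ if and only if $w(\Delta)>w(\Gamma)$ for all cuts $\Delta\subsetneq\Gamma$ and $w(\Delta)\ge w(\Gamma)$ for all cuts $\Delta\supsetneq\Gamma$. Likewise, the inequalities defining $\Omega_c^K$ need only be checked for $\Delta\subsetneq\Gamma$ and $\Delta\supsetneq\Gamma$. Given $I_\gamma=J$, the first family of conditions involves only edges inside $\Gamma$, and the second only edges inside $V\setminus\Gamma$. Thus $\Omega$ is a product set.
\end{proof}

\subsection{The random minimum cut}

\begin{thm}\label{thm:links}
For every link state, $Z\preceq Y$ and $\WW_1(Y,Z)\le N+5$. Consequently, for link states Theorem~\ref{thm:limit} holds with $Z_n$ in place of $Y_n$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:cells}, the part of $\phi$ on which $Z\ge t$ lies in $B_t$. Hence $F(t)\le\Pr(Z<t)$, and $Z\preceq Y$.

The parts of $\phi$ on the events $\Omega_c$ are orthogonal, and each is a product vector across some cut. After normalization, each has overlap $\sqrt{p_c}$ with $\phi$ and overlap at most $2^{-t/2}$ with any $v\in B_t$. Let $Z'=\log(1/p_c)$ on $\Omega_c$. Bessel's inequality gives
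\[
 F(t)\ge\sum_c\bigl(\sqrt{p_c}-2^{-t/2}\bigr)_+^2=\Pr(Z'+\xi_\infty\le t),
\]
so $\EE Y\le\EE Z'+3\log e$. Finally $\EE\,2^{Z'-Z}\le\sum_{(\Gamma,J)}\lambda_J=2^N$, and so $\EE Z'\le\EE Z+N$.
\end{proof}

\subsection{The spectrum in trace distance}

Let $p$ be the vector of the probabilities $p_c$ in non-increasing order.

\begin{thm}\label{thm:trace}
Let $\phi$ be a link state and $K>0$. Let $\eps$ be the probability that some cut $\Delta\ne\Gamma_*$ has $w(\Delta)\le Z+K$. Then
\[
 \EE\norm{\spec(\rho_A)-p}_1\le3\sqrt\eps+7\cdot2^{(2N-K)/16}.
\]
\end{thm}

\begin{proof}
We first remove the near-ties and the light cells. For what remains, we show that the entropy is almost as large as that of the cell probabilities, while the expected spectrum majorizes them. These two facts force the vectors to be close, as in the entropy inequality for majorization of \cite{HV}. Put $\delta=2^{(2N-K)/16}$. We may assume $\delta\le1$, as the left-hand side is at most $2$.

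\emph{Step 1: truncation.} Put $q_c=\Pr(\Omega_c^K)$, and keep only the cells $c=(\Gamma,J)$ with $q_c>2^{-K/2}\lambda_J$. All sums over $c$ below are over kept cells. Let $\phi^c$ be the part of $\phi$ on $\Omega_c^K$, and put $\phi'=\sum_c\phi^c$. The discarded probability is
\[
 \kappa=\norm{\phi-\phi'}^2\le\eps+2^{N-K/2}=\eps+\delta^8 .
\]
Number the kept cells so that $q_1\ge q_2\ge\cdots$, and let $\mu=\spec((T\phi')_A)$. Sorting does not increase $\ell_1$ distance, so $\norm{p-q}_1\le\kappa$. By \eqref{eq:l1} and \eqref{eq:replica}, $\EE\norm{\spec(\rho_A)-\mu}_1\le2\sqrt\kappa$. These errors sum to at most $3\sqrt\kappa\le3\sqrt\eps+3\delta$. It remains to show that $\EE\norm{\mu-q}_1\le4\delta$, and for this we may assume $\phi'\ne0$.

\emph{Step 2: entropy.} Let $v=\sum_ca_c\phi^c$ with $a_c\ge0$. Given a cut $\Delta$, write $v=v'+v''$, where $v'$ collects the cells whose cut is $\Delta$. Those $\phi^c$ are product vectors across $\Delta$ with distinct labels on it. So $\norm{v'}_{4,\Delta}^4$ is the sum of $a_c^4q_c^2$ over those cells. For every other kept cell $c=(\Gamma,J)$, we have $2^{-w(\Delta)}\le2^{-K}\lambda_J\le2^{-K/2}q_c$ on $\Omega_c^K$. Lemma~\ref{lem:cells} therefore gives
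\[
 \norm{v''}_{4,\Delta}^4\le2^{-K/2}\sum_ca_c^4q_c^2 .
\]
By the triangle inequality, followed by Minkowski's inequality in $\ell_4(C(A))$,
\[
 \sum_{\Delta\in C(A)}\norm v_{4,\Delta}^4\le\beta\sum_ca_c^4q_c^2,\qquad\beta=(1+\delta^2)^4 .
\]
We insert this into \eqref{eq:upper} with $u=\phi'$ and optimize each $a_c$. For all $t$, this gives
\[
 \EE\sum_i\mu_i\,g_4(t+\log\mu_i)\le\sum_cq_c\,g_4(t+\log(\beta q_c)).
\]
After division by $\norm{\phi'}^2\le1$, both sides are distribution functions in $t$. Comparing their means yields
\begin{equation}\label{eq:entropy}
 \EE\sum_i\mu_i\log\frac1{\mu_i}\ge\sum_iq_i\log\frac1{q_i}-\log\beta .
\end{equation}

\emph{Step 3: majorization.} Each $T\phi^c$ has Schmidt rank at most one. So $\mu_i=0$ whenever $i$ exceeds the number of kept cells, and by Mirsky's inequality
\[
 \EE\sum_{i>k}\mu_i\le\EE\Bigl\lVert T\sum_{c>k}\phi^c\Bigr\rVert^2=\sum_{i>k}q_i
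\]
for all $k\ge0$, with equality for $k=0$. Since $\log(1/q_i)$ is non-decreasing, summation by parts gives $\EE\sum_i\mu_i\log(1/q_i)\le\sum_iq_i\log(1/q_i)$. Combining this with \eqref{eq:entropy}, we get $\EE\sum_i\mu_i\ln(\mu_i/q_i)\le\ln\beta\le4\delta^2$.

Now $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ and $\EE\sum_i\mu_i=\sum_iq_i$. Hence $\EE\sum_i(\sqrt{\mu_i}-\sqrt{q_i})^2\le4\delta^2$. Since $\EE\sum_i(\sqrt{\mu_i}+\sqrt{q_i})^2\le4$, the Cauchy--Schwarz inequality gives $\EE\norm{\mu-q}_1\le4\delta$.
\end{proof}

\begin{rmk}
Fix a connected graph with nonempty boundary. Suppose that each edge carries $n$ copies of a fixed state whose nonzero Schmidt coefficients are not all equal. Distinct cuts have distinct edge sets, so $w(\Gamma)-w(\Delta)$ is a sum of $n$ i.i.d.\ nonconstant variables. For $K=4\log n$, the Berry--Esseen theorem gives $\eps=O(n^{-1/2}\log n)$. Thus $\EE\norm{\spec(\rho_A)-p}_1=O(n^{-1/4}\sqrt{\log n})$, however many cuts have the same entropy.
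\end{rmk}

\section{Many copies of a background state}\label{sec:copies}

Fix any unit vector $\phi\in\HH_V$. In this section the background state is $\Phi=\phi^{\ot n}$, with one Gaussian tensor on each space $\HH_x^{\ot n}$, $x\in V_b$. The symbols $\rho$, $B_t$, $F$ and $Y$ refer to $\Phi$. Implied constants do not depend on $n$.

For $S\subseteq V$, let $K_S=-\log\phi_S$ on the support of $\phi_S$, and let $K_S=0$ on its kernel. Put
\[
 h=\min_{\Gamma\in C(A)}H(\phi_\Gamma),\qquad\LL=\{\Gamma\in C(A):H(\phi_\Gamma)=h\}.
\]

\subsection{The covariance of the minimal cuts}

The next lemma rests on the equality condition for strong subadditivity \cite{Ruskai}. We include a short proof that allows singular marginals.

\begin{lem}\label{lem:real}
The matrix $\Sigma_{\Gamma\Delta}=\ip{(K_\Gamma-h)\phi}{(K_\Delta-h)\phi}$, indexed by $\Gamma,\Delta\in\LL$, is real.
\end{lem}

\begin{proof}
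By strong subadditivity, the function
\[
 v\mapsto H(v_\Gamma)+H(v_\Delta)-H(v_{\Gamma\cap\Delta})-H(v_{\Gamma\cup\Delta})
\]
is nonnegative on all vectors. It vanishes at $\phi$, because $\Gamma\cap\Delta$ and $\Gamma\cup\Delta$ are cuts. So its directional derivatives at $\phi$ vanish. The derivative of $H((\phi+su)_S)$ at $s=0$ is $2\operatorname{Re}\ip u{(K_S-\log e)\phi}$. Indeed, first-order perturbation theory applies to the nonzero eigenvalues, while the others are $O(s^2)$ and contribute $o(s)$. As $u$ is arbitrary,
\[
 K_\Delta\phi=(K_{\Gamma\cap\Delta}+K_{\Gamma\cup\Delta}-K_\Gamma)\phi .
\]
If $S\subseteq S'$, then $K_{S'}\phi=K_{V\setminus S'}\phi$, and $K_{V\setminus S'}$ commutes with $K_S$. So $\ip{K_S\phi}{K_{S'}\phi}$ is real. Taking the inner product of the last display with $K_\Gamma\phi$ finishes the proof.
\end{proof}

There is therefore a centered real Gaussian vector $G=(G_\Gamma)_{\Gamma\in\LL}$, possibly degenerate, with covariance $\Sigma$. For each cut $\Gamma$, let $K_\Gamma^{(n)}$ be the sum of $K_\Gamma$ over the $n$ copies, and put $\tilde K_\Gamma=(K_\Gamma^{(n)}-nH(\phi_\Gamma))/\sqrt n$. For a real polynomial $f$ in variables indexed by $\LL$, define $\Phi_f=f(\tilde K)\Phi$, using one fixed order of the variables in all monomials.

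\begin{lem}\label{lem:poly}
Fix $f$ and $y\ne0$. Let $t=nh+y\sqrt n$, and let $P_\Gamma$ be the spectral projection of $K_\Gamma^{(n)}$ onto $(-\infty,t]$.
\begin{enumerate}
\item $\ip\Phi{\Phi_f}\to\EE f(G)$ and $\norm{\Phi_f}^2\to\EE f(G)^2$.
\item $\norm{P_\Gamma\Phi_f}^2$ tends to $\EE[f(G)^2\mathbf 1_{G_\Gamma\le y}]$ for $\Gamma\in\LL$, and to $0$ for all other cuts.
\item For every cut $\Gamma$, the Schmidt rank of $P_\Gamma\Phi_f$ across $\Gamma$ is at most $n^{O(1)}2^t$, and $\norm{(I-P_\Gamma)\Phi_f}_{\infty,\Gamma}^2\le n^{O(1)}2^{-t}$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the algebraic central limit theorem \cite{GvW}. If $O_1,\dots,O_r$ have mean zero in $\phi$, and $\tilde O_i$ is $n^{-1/2}$ times the sum of $O_i$ over the copies, then
\[
 \ip\Phi{\tilde O_1\cdots\tilde O_r\Phi}\longrightarrow\sum_{\text{pairings of }\{1,\dots,r\}}\ \prod_{\text{pairs }i<j}\ip\phi{O_iO_j\phi}.
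\]
By Lemma~\ref{lem:real} and Wick's formula, all mixed moments of the $\tilde K_\Gamma$ with $\Gamma\in\LL$, in any order, converge to those of $G$. This proves the first claim.

It also shows that, for $\Gamma\in\LL$, the spectral measure of $\tilde K_\Gamma$ in $\Phi_f$ converges in moments to the law of $G_\Gamma$ weighted by $f(G)^2$. The limit has exponential moments, so the convergence is weak, and it has no atom at $y$. If $\Gamma\notin\LL$, then $P_\Gamma$ projects onto values of $\tilde K_\Gamma$ below a threshold tending to $-\infty$, while $\norm{\tilde K_\Gamma\Phi_f}$ stays bounded. Chebyshev's inequality completes the second claim.

For the third claim, expand $\Phi_f$ as a sum of $n^{O(1)}$ terms with bounded coefficients, each of the form $z\ot z'\ot\phi^{\ot(n-r)}$ up to a permutation of the copies. Here $r\le\deg f$, the vector $z$ is a unit eigenvector of $K_\Gamma^{(r)}$ with eigenvalue $0\le a=O(1)$, and $z'$ is a unit vector on the other side of the cut. On such a term, $P_\Gamma$ keeps exactly the Schmidt components of $\phi^{\ot(n-r)}$ with squared coefficient at least $2^{a-t}$. There are at most $2^t$ of these, and the other squared coefficients are below $2^{a-t}$. Summing over the terms proves the claim.
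\end{proof}

\subsection{The limit law}

\begin{thm}\label{thm:clt}
Let $\phi$ be any fixed unit vector, and take $\phi^{\ot n}$ as the background state. Let $\hat\nu^{(n)}$ be the image of $\nu_{\hat\rho_A}$ under $x\mapsto(x-nh)/\sqrt n$. Then
\[
 \EE\,\WW_1\Bigl(\hat\nu^{(n)},\ \min_{\Gamma\in\LL}G_\Gamma\Bigr)\to0 .
\]
In particular, $(H(\hat\rho_A)-nh)/\sqrt n\to\EE\min_{\Gamma\in\LL}G_\Gamma$ in $L^1$.
\end{thm}

\begin{proof}
We bound $F$ from above and below using the vectors $\Phi_f$, then control the tails of $Y$, and finally apply Corollary~\ref{cor:sample}. Fix $y\ne0$, and let $t$ and $P_\Gamma$ be as in Lemma~\ref{lem:poly}. Put $\Omega=\{\min_\Gamma G_\Gamma\le y\}$ and $\pi=\Pr(\Omega)$, and let $0<\delta<1$. Recall that polynomials are dense in $L^2$ of a Gaussian measure.

\emph{Step 1: upper bound.} Choose $f$ with $\norm{f(G)-\mathbf 1_{\Omega^c}}_{L^2}<\delta$. For large $n$, Lemma~\ref{lem:poly} gives $\norm{\Phi_f}\le2$, $\norm{\Phi-\Phi_f}\le\sqrt\pi+\delta$, and $\norm{P_\Gamma\Phi_f}\le\delta$ for every cut. So for each cut $\Gamma$ separately, $\Phi_f$ is within $\delta$ of a vector $z$ with $\norm z_{\infty,\Gamma}^2\le n^{O(1)}2^{-t}$. Lemma~\ref{lem:smooth} in the appendix then gives
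\[
 \dist(\Phi_f,B_{t-n^{1/4}})^2\le4\cdot3^N\delta+o(1).
\]
As $\delta$ is arbitrary, $\limsup_nF(t-n^{1/4})\le\pi$.

\emph{Step 2: lower bound.} Order $\LL$, and let $\Omega_\Gamma$ be the event that $\Gamma$ is the first cut with $G_\Gamma\le y$. These events partition $\Omega$. Choose $f_\Gamma$ with $\norm{f_\Gamma(G)-\mathbf 1_{\Omega_\Gamma}}_{L^2}<\delta$, and put $r=\sum_{\Gamma\in\LL}P_\Gamma\Phi_{f_\Gamma}$. For large $n$ we have $\norm{(I-P_\Gamma)\Phi_{f_\Gamma}}\le\delta$. The first part of Lemma~\ref{lem:poly}, applied to $\sum_\Gamma f_\Gamma$, then shows that $\norm r^2$ and $\ip r\Phi$ are both $\pi+O(\delta)$. The rank bound in the lemma gives
\[
 |\ip rv|\le n^{O(1)}2^{t/2}\,2^{-(t+n^{1/4})/2}=o(1),
\]
uniformly in $v\in B_{t+n^{1/4}}$. Since $\norm{\Phi-v}^2\ge2\operatorname{Re}\ip r{\Phi-v}-\norm r^2$, we conclude that $\liminf_nF(t+n^{1/4})\ge\pi$.

These two steps hold for every $y\ne0$. Hence $(Y-nh)/\sqrt n$ converges in law to $\min_\Gamma G_\Gamma$.

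\emph{Step 3: tails.} Keeping only the constraint of one cut $\Gamma\in\LL$ in $B_t$ shows, as in \eqref{eq:D}, that $Y\preceq S_n+\xi_\infty$. Here $S_n$ is a sum of $n$ bounded i.i.d.\ variables of mean $h$. So $(Y-nh)_+/\sqrt n$ is bounded in $L^2$.

For the other tail, let $s\ge1$ and $t'=nh-s\sqrt n/2$. By Hoeffding's inequality, for each cut the eigenvalues of $\Phi_\Gamma$ above $2^{-t'}$ sum to at most $e^{-2cs^2}$, where $c>0$ depends only on $\phi$. Lemma~\ref{lem:smooth} with $k=s\sqrt n/2$ gives
\[
 F(nh-s\sqrt n)\le2\cdot3^Ne^{-cs^2}+2^{N-s/2}.
\]
Thus $(Y-nh)/\sqrt n$ is uniformly integrable, and its convergence holds in $\WW_1$.

\emph{Step 4: single samples.} If no nonempty $\Delta\subseteq V_b$ has $\phi_\Delta$ pure, then $\theta$ is exponentially small in $n$ and $\log d=O(n)$. Corollary~\ref{cor:sample} finishes the proof in this case.

If some such $\phi_\Delta$ is pure, then $\phi$ factorizes across $\Delta$. The tensors in $\Delta$ only multiply $\rho$ by an almost surely nonzero scalar. A cut $\Gamma$ is minimal exactly when $\phi_{\Gamma\cap\Delta}$ is pure and $\Gamma\setminus\Delta$ is minimal in the remaining network, and then $K_\Gamma\phi=K_{\Gamma\setminus\Delta}\phi$. So deleting $\Delta$ changes neither $\hat\rho$, nor $h$, nor the law of $\min_\Gamma G_\Gamma$. We conclude by induction on $N$.
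\end{proof}

\appendix

\section{Joint smoothing at a common level}\label{app:smooth}

In general, overlapping marginals cannot all be smoothed to their own smooth min-entropies \cite{Collins}. The cuts for $A$ can, however, be smoothed to a common level. The statement is deterministic, but we prove it with the random network.

\begin{lem}\label{lem:smooth}
Let $u\in\HH_V$. Suppose that for each $\Gamma\in C(A)$ there is a vector $z^\Gamma$ with $\norm{u-z^\Gamma}\le\delta$ and $\norm{z^\Gamma}_{\infty,\Gamma}^2\le2^{-t}$. Then for every $k\ge0$,
\[
 \dist(u,B_{t-k})^2\le2\cdot3^N\delta\norm u+2^{N-k}\norm u^2 .
\]
\end{lem}

\begin{proof}
Take $z^\Gamma$ to be the nearest such vector. It is obtained by truncating singular values, so $\norm{z^\Gamma}\le\norm u$. Write $u_\Gamma=\alpha_\Gamma+\beta_\Gamma$ with $\alpha_\Gamma=(z^\Gamma)_\Gamma$. Then $\tr\alpha_\Gamma^2\le2^{-t}\norm u^2$, and $\norm{\beta_\Gamma}_1\le2\delta\norm u$ by \eqref{eq:l1}.

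Following \cite{CW,CGB}, we expand each random projection around its mean. For a Hermitian operator $O$ on $\HH_\Gamma$, let
\[
 \Lambda_\Gamma(O)=\tr_{\Gamma\setminus A}\Bigl[\Bigl(I_A\ot\bigotimes_{x\in\Gamma\setminus A}(\ket{\psi_x}\bra{\psi_x}-I)\Bigr)O\Bigr].
\]
Then $(Tu)_A=\sum_\Gamma\Lambda_\Gamma(u_\Gamma)=\alpha+\beta$, where $\alpha=\sum_\Gamma\Lambda_\Gamma(\alpha_\Gamma)$ and $\beta=\sum_\Gamma\Lambda_\Gamma(\beta_\Gamma)$.

Each factor $\ket{\psi_x}\bra{\psi_x}-I$ has mean zero, and its second moment is the swap. So the terms of $\alpha$ are orthogonal in $L^2$, and
\[
 \EE\tr\alpha^2=\sum_\Gamma\tr\alpha_\Gamma^2\le2^{N-t}\norm u^2 .
\]
Also, $\Lambda_\Gamma$ is a signed sum of $2^{|\Gamma\setminus A|}$ positive maps, each of which preserves the trace in expectation. Splitting $\beta_\Gamma$ into its positive and negative parts gives
\[
 \EE\norm\beta_1\le\sum_\Gamma2^{|\Gamma\setminus A|}\norm{\beta_\Gamma}_1\le2\cdot3^N\delta\norm u .
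\]
Put $r=2^{k-t}$. From $(\sqrt\lambda-\sqrt r)_+^2\le(\lambda-r)_+$ and $(x-r)_+\le x^2/(4r)$, we get
\[
 D_{t-k}(Tu)\le\tr(\alpha+\beta-r)_+\le\tr(\alpha-r)_++\norm\beta_1\le\frac{\tr\alpha^2}{4r}+\norm\beta_1 .
\]
Take expectations and apply \eqref{eq:lower}.
\end{proof}

\section{The case of two minimal cuts}\label{app:two}

We check that the hypotheses of \cite[Theorem~4.12]{CLPWW} imply ours. For disjoint sets $S,S'$, the condition $H_{\min}^\eps(S|S')_\phi\ge K$ means that some subnormalized state $\omega$, within purified distance $\eps$ of $\phi_{SS'}$, satisfies $\omega\le2^{-K}I_S\ot\sigma$ for a state $\sigma$ on $S'$. The purified distance bounds $\tr\Pi(\phi_{SS'}-\omega)$ for all $0\le\Pi\le I$.

\begin{lem}\label{lem:margin}
If $\phi$ is a link state and $H_{\min}^\eps(S|S')_\phi\ge K$, then
\[
 \Pr\bigl(w(S\cup S')-w(S')\le K/2\bigr)^2\le\eps+2^{-K/2}.
\]
\end{lem}

\begin{proof}
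Let $J$ label the edges from $S$ to $V\setminus(S\cup S')$, and let $L$ label the edges from $S$ to $S'$. The event in question is $\lambda_J\ge2^{-K/2}\lambda_L$. Put $\ket{u^J}=\sum_{L:\,\lambda_J\ge2^{-K/2}\lambda_L}\sqrt{\lambda_L}\ket{LL}$. Let $\Pi$ be $\sum_J\ket J\bra J\ot\ket{u^J}\bra{u^J}$, tensored with the projection onto the links inside $S$ and with the identity on the other half-edges of $S'$. Then $0\le\Pi\le I$.

For each $L$, at most $2^{K/2}/\lambda_L$ labels $J$ satisfy the condition. Hence $\tr_S\Pi\le2^{K/2}I$, and $\tr\Pi\omega\le2^{-K/2}$. On the other hand,
\[
 \tr\Pi\phi_{SS'}=\sum_J\lambda_J\norm{u^J}^4\ge\Bigl(\sum_J\lambda_J\norm{u^J}^2\Bigr)^2,
\]
which is the square of the probability.
\end{proof}

By \cite[Definition~4.10]{CLPWW}, a pair of $(\eps,K)$-minimal cuts $\Gamma_1\subsetneq\Gamma_2$ satisfies in particular the following conditions, where $\Delta$ ranges over cuts:
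\begin{align*}
 H_{\min}^\eps(\Gamma_1\setminus\Delta\,|\,V\setminus\Gamma_1)_\phi&\ge K&&\text{for }\Delta\subsetneq\Gamma_1,\\
 H_{\min}^\eps(\Delta\setminus\Gamma_2\,|\,\Gamma_2)_\phi&\ge K&&\text{for }\Delta\supsetneq\Gamma_2,\\
 H_{\min}^\eps(\Delta\setminus\Gamma_1\,|\,\Gamma_1)_\phi&\ge K&&\text{for }\Gamma_1\subsetneq\Delta\subsetneq\Gamma_2 .
\end{align*}

\begin{prop}
Consider a sequence of link states on a fixed graph. Let $\Gamma_1\subsetneq\Gamma_2$ be a pair of $(\eps_n,K_n)$-minimal cuts with disjoint edge sets, where $\eps_n\to0$ and $K_n\to\infty$. Suppose that $(w(\Gamma_i)-c_n)/\sigma_n$ converges in law to an atomless $\nu_i$ for $i=1,2$, where $\sigma_n\to\infty$. Then $\nu^{(n)}$ converges weakly in probability to the image of $\nu_1\times\nu_2$ under $\min$, and $\EE\norm{\spec(\rho_A)-p}_1\to0$.
\end{prop}

The law of $w(\Gamma_i)$ is $\nu_{\phi_{\Gamma_i}}$. So the first conclusion contains \cite[Theorem~4.12]{CLPWW}, which takes $\sigma_n=\sqrt n$ and requires $\eps_n=O(n^{-a})$ with $a>4$ and $K_n=\Omega(\log^2n)$.

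\begin{proof}
By Lemma~\ref{lem:margin}, with probability $1-o(1)$ each cut $\Delta$ in the three conditions exceeds the corresponding $\Gamma_i$ in weight by more than $K_n/2$. Assume this event. For any cut $\Delta$, put $\Delta'=\Delta\cup\Gamma_1$ and $\Delta''=\Delta'\cap\Gamma_2$. By \eqref{eq:submod},
\[
 w(\Delta)-w(\Delta')\ge w(\Delta\cap\Gamma_1)-w(\Gamma_1),\qquad w(\Delta')-w(\Delta'')\ge w(\Delta'\cup\Gamma_2)-w(\Gamma_2).
\]
So each of the two operations either fixes the cut or lowers its weight by more than $K_n/2$. Since $\Gamma_1\subseteq\Delta''\subseteq\Gamma_2$, every cut other than $\Gamma_1,\Gamma_2$ has weight above $\min(w(\Gamma_1),w(\Gamma_2))+K_n/2$. In particular, $Z$ equals this minimum.

The weights $w(\Gamma_1)$ and $w(\Gamma_2)$ are independent and have atomless limits, so $|w(\Gamma_1)-w(\Gamma_2)|\to\infty$ in probability. Hence the gap between the two smallest cut weights diverges in probability, and Theorem~\ref{thm:trace} gives the second conclusion.

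For nonempty $\Delta\subseteq V_b$, the symmetric difference of $\Gamma_*$ and $\Delta$ is another cut, of weight at most $Z+w(\Delta)$. So $w(\Delta)$ is at least the gap, and $\tr\phi_\Delta^2=\EE\,2^{-w(\Delta)}\to0$. Thus $\theta_n\to0$, and Theorem~\ref{thm:links} gives the first conclusion.
\end{proof}

\begin{thebibliography}{CLPWW22}
\small
\bibitem[AP20]{AP} C.~Akers and G.~Penington. Leading order corrections to the quantum extremal surface prescription. arXiv:2008.03319.
\bibitem[BLNvH24]{BLNV} A.~S. Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac, and R.~van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.
\bibitem[Cad18]{Cadilhac} L.~Cadilhac. Noncommutative Khintchine inequalities in interpolation spaces of $L_p$-spaces. arXiv:1809.06091.
\bibitem[CGB23]{CGB} H.-C. Cheng, L.~Gao, and M.~Berta. Quantum broadcast channel simulation via multipartite convex splitting. arXiv preprint, 2023.
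\bibitem[CLPWW22]{CLPWW} N.~Cheng, C.~Lancien, G.~Penington, M.~Walter, and F.~Witteveen. Random tensor networks with nontrivial links. arXiv:2206.10482.
\bibitem[Col26]{Collins} B.~Collins. The failure of simultaneous quantum typicality. arXiv:2609.25726.
\bibitem[CW23]{CW} P.~Colomer and A.~Winter. Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks. arXiv:2304.12114.
\bibitem[FLN24]{FLN} K.~Fitter, F.~Loulidi, and I.~Nechita. A max-flow approach to random tensor networks. arXiv:2407.02559.
\bibitem[GvW78]{GvW} N.~Giri and W.~von Waldenfels. An algebraic version of the central limit theorem. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 42, 1978.
\bibitem[HM06]{HM} U.~Haagerup and M.~Musat. On the best constants in noncommutative Khintchine-type inequalities. arXiv:math/0611160.
\bibitem[HN25]{HN} M.~Hu and I.~Nechita. Canonical partial ordering from min-cuts and quantum entanglement in random tensor networks. arXiv:2506.23894.
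\bibitem[HNQ+16]{HNQ} P.~Hayden, S.~Nezami, X.-L. Qi, N.~Thomas, M.~Walter, and Z.~Yang. Holographic duality from random tensor networks. \emph{J. High Energy Phys.} 2016(11).
\bibitem[HOW05]{HOW} M.~Horodecki, J.~Oppenheim, and A.~Winter. Quantum state merging and negative information. arXiv:quant-ph/0512247.
\bibitem[HP93]{HP} U.~Haagerup and G.~Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71, 1993.
\bibitem[HV10]{HV} S.-W. Ho and S.~Verd\'u. On the interplay between conditional entropy and error probability. \emph{IEEE Trans. Inf. Theory} 56, 2010.
\bibitem[MWW20]{MWW} D.~Marolf, S.~Wang, and Z.~Wang. Probing phase transitions of holographic entanglement entropy with fixed area states. \emph{J. High Energy Phys.} 2020(12).
\bibitem[Pis11]{Pisier} G.~Pisier. Real interpolation between row and column spaces. arXiv:1109.1860.
\bibitem[PR24]{PR} G.~Penington and P.~Rath. The diagonal approximation for holographic R\'enyi entropies. arXiv:2412.03670.
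\bibitem[Rus02]{Ruskai} M.~B. Ruskai. Inequalities for quantum entropy: a review with conditions for equality. \emph{J. Math. Phys.} 43, 2002.
\bibitem[SVW05]{SVW} J.~A. Smolin, F.~Verstraete, and A.~Winter. Entanglement of assistance and multipartite state distillation. arXiv:quant-ph/0505038.
\bibitem[Wan22]{Wang} J.~Wang. Beyond islands: a free probabilistic approach. arXiv:2209.10546.
\end{thebibliography}

\end{document}
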